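\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pU}{\hat p^{\rm U}}
\newcommand{\pM}{\hat p^{\mu}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{Limits of Hierarchical Dirichlet Shrinkage for Negative Multinomial Parameter Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamura and Kubokawa (2020) improved on the UMVU estimator of $N$ negative multinomial probability vectors of length $m$, under standardized squared error loss, by mixing i.i.d.\ Dirichlet priors over one hyperparameter. Their sufficient condition requires $m\ge3$, however large $N$ is. We show that this requirement cannot be removed when the known shape parameter $r$ exceeds $m$. For $m=1,2$, no mixture of i.i.d.\ Dirichlet priors gives a Bayes estimator dominating the UMVU estimator, although the latter is inadmissible once $mN\ge3$. The mixture may be over all $m+1$ hyperparameters, and both stages may be improper, provided that the posterior is proper. If $r>m$, $N\ge2$, and the Dirichlet priors being mixed are proper, then dominance is possible exactly when $m\ge5$. Both thresholds are attained by a single conjugate prior.
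\end{abstract}

\section{Introduction}

For normal and Poisson means, Stein's phenomenon can be realized by placing a hyperprior on the parameter of i.i.d.\ conjugate priors. Scale mixtures of normal priors yield dominating estimators from dimension three (Stein (1981)) and proper Bayes ones from dimension five (Strawderman (1971)). Mixtures of exponential priors work for Poisson means from dimension two (Clevenson and Zidek (1975), Ghosh and Parsian (1981)). For negative binomial and negative multinomial observations, improved estimators were constructed by Hwang (1982a), Ghosh, Hwang, and Tsui (1983), Tsui (1986), and Chou (1991). Hamura and Kubokawa (2020) brought the hierarchical approach to this setting, and Hamura (2022) treated unbalanced samples and prediction. In this paper we ask in which dimensions a conjugate hierarchy can succeed.

Let $X_1,\dots,X_N$ be independent, where $X_\nu=(X_{1,\nu},\dots,X_{m,\nu})'$ has mass function
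\[
\frac{\Gamma(r+z_\nu)}{\Gamma(r)\prod_{i=1}^m x_{i,\nu}!}\,p_{0,\nu}^{\,r}\prod_{i=1}^m p_{i,\nu}^{x_{i,\nu}},
\qquad x_\nu\in\Nz^m,\quad z_\nu=\sum_{i=1}^m x_{i,\nu}.
\]
Here $r>0$ is known, and the unknown probabilities $p_{i,\nu}$ and $p_{0,\nu}=1-\sum_{i=1}^mp_{i,\nu}$ are positive. We call $\nu$ a population. The case $m=1$ is the negative binomial distribution. For a fixed $n\in\{1,\dots,N\}$, the loss is
\[
L_n(d,p)=\sum_{\nu=1}^n\sum_{i=1}^m\frac{(d_{i,\nu}-p_{i,\nu})^2}{p_{i,\nu}}.
\]
With $Z_\nu=\sum_iX_{i,\nu}$ and $0/0=0$, the UMVU estimator is $\pU=(X_{i,\nu}/(r+Z_\nu-1))$. The conjugate Dirichlet priors have the possibly improper densities
\begin{equation}\label{dir}
\pi_\om(p)=\prod_{\nu=1}^N\Big(p_{0,\nu}^{a_0-1}\prod_{i=1}^mp_{i,\nu}^{a_i-1}\Big),
\qquad \om=(a_0,a)\in\Omega=(-r,\infty)\times(0,\infty)^m .
\end{equation}
Write $\mathbf 1=(1,\dots,1)'$ and $\om^\circ=(-m,\mathbf 1)$. This point belongs to $\Omega$ exactly when $r>m$, and its Bayes estimator is then $\pU$.

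Hamura and Kubokawa (2020) mixed \eqref{dir} over $a_0$. Their Theorem 3.1 gives dominance over $\pU$ under a condition that requires $n(m-2)>1$. They also found a proper conjugate prior that works for $m\ge7$ and $r\ge5/2$. The normal and Poisson cases suggest that a better hyperprior would need only a large total dimension $mN$. Their simulation points the same way: for $(r,m,N)=(2,1,7)$, the hierarchical estimator reduced the risk by about 25 to 35 percent at the three parameter values examined.

We show that no such hyperprior exists when $r>m$. For $m\le2$ and every $N$, no mixture of the priors \eqref{dir} with a proper posterior dominates $\pU$ (Theorem \ref{thm:main}). No smoothness or tail condition is imposed on the mixing measure. If $N\ge2$ and only proper Dirichlet priors are mixed, the exact threshold is $m\ge5$ (Corollary \ref{cor}). Thus learning the hyperparameters from many populations lowers neither threshold.

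Related negative results include the nonexistence of spherically symmetric proper Bayes minimax estimators of a normal mean in dimensions three and four (Strawderman (1972)) and the tail bounds for admissible estimators in discrete families (Hwang (1982b)). Berger, Strawderman, and Tang (2005) studied which hyperpriors are admissible in normal hierarchies. The obstruction found here persists as the total dimension grows. Our proofs use the identity of Hudson (1978), approximating priors as in Blyth (1951), and the connection between admissibility and recurrence due to Brown (1971) and, for counts, Johnstone (1984). The necessary conditions concern the risk itself, whereas Remark 5.1 of Hamura and Kubokawa (2020) concerns the sign of an unbiased risk estimate.

Section \ref{sec:conj} treats a single conjugate prior. Section \ref{sec:hb} states the results for hierarchical priors. All proofs are collected in the Appendix.

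\section{Conjugate Bayes Estimation}\label{sec:conj}

The Bayes estimator under \eqref{dir} with $a=\mathbf 1$ is
\[
\hat p^{(a_0)}=\Big(\frac{X_{i,\nu}}{r+Z_\nu-1+a_0+m}\Big)_{1\le i\le m,\,1\le\nu\le N}.
\]
It shares no information between populations and serves as our benchmark.

\begin{prp}\label{prp:conj}
Let $r>2$ and $a_0>-r$. Then $\hat p^{(a_0)}$ dominates $\pU$ under $L_n$ if and only if $-m<a_0\le m-4$.
\end{prp}

\noindent
For $r>2$, a dominating conjugate prior therefore exists when $m\ge3$, and a proper one exists when $m\ge5$.

\section{Hierarchical Bayes Estimation}\label{sec:hb}

We define the class of priors (Section \ref{sub:class}), give necessary conditions for dominance (Section \ref{sub:nec}), and compare the class with estimators outside it (Section \ref{sub:out}).

\subsection{Dirichlet hierarchies}\label{sub:class}

Put $a_\cdot=\sum_{i=1}^ma_i$. By a \emph{hyperprior} we mean a Borel measure $\mu$ on $\Omega$ such that
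\begin{equation}\label{proper}
0<\int\Big\{\frac{\Gamma(r+a_0)\prod_{i=1}^m\Gamma(a_i)}{\Gamma(r+a_0+a_\cdot)}\Big\}^N\mu(d\om)<\infty .
\end{equation}
This says exactly that the prior $\pi_\mu=\int\pi_\om\,\mu(d\om)$ has a proper posterior for every observation. Its Bayes estimator $\pM$ has entries $1/E[1/p_{i,\nu}\mid X]$, where $1/\infty=0$.

The hierarchical priors of Hamura and Kubokawa (2020) correspond to measures $\mu$ on a half-line on which $a$ is fixed. We also allow $a$ to be learned from the data, and $\mu$ may have atoms or infinite mass. We say that the \emph{first stage is proper} if $a_0>0$ holds $\mu$-almost everywhere. This is necessary for $\pi_\mu$ to be proper.

\subsection{Necessary conditions for dominance}\label{sub:nec}

Let $a_*$ be the essential infimum of $a_0$ under $\mu$. The first theorem confines $a_*$ to the closure of the range in Proposition \ref{prp:conj}.

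\begin{thm}\label{thm:tail}
Let $m\ge2$, $N\ge2$, and $r>2$. Suppose that the risk of $\pM$ under $L_n$ nowhere exceeds that of $\pU$. Then
\[
-m\le a_*\le m-4 .
\]
If $a_*=m-4$, then for some $\delta>0$ the restriction of $\mu$ to $\{a_0<m-4+\delta\}$ is a positive point mass at $(m-4,\mathbf 1)$.
\end{thm}

The next theorem is our main result.

\begin{thm}\label{thm:main}
Let $m\in\{1,2\}$, $r>m$, and $N\ge1$, and let $\mu$ be any hyperprior. If the risk of $\pM$ under $L_n$ nowhere exceeds that of $\pU$, then $\pM=\pU$.
\end{thm}

\noindent
In particular, the hierarchical estimator in the simulation mentioned in the Introduction is worse than $\pU$ at some parameter values. Combining the two theorems with Proposition \ref{prp:conj} gives the exact thresholds.

\begin{cor}\label{cor}
Let $r>m$ and $1\le n\le N$.
\begin{enumerate}
\item[(i)] Some $\pM$ dominates $\pU$ under $L_n$ if and only if $m\ge3$.
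\item[(ii)] Let $N\ge2$. Some $\pM$ with a proper first stage dominates $\pU$ under $L_n$ if and only if $m\ge5$. The same holds if $\pi_\mu$ itself is required to be proper.
\end{enumerate}
\end{cor}

The mechanism is as follows. The marginal likelihood of a Dirichlet prior behaves like a power of each total $Z_\nu$. Populations with very large totals therefore push the posterior of $a_0$ toward $a_*$, while offering almost no risk to be saved. They cannot compensate for a loss in the remaining populations. For $m\le2$ that loss also tends to zero, and the proof has to compare the two vanishing quantities.

Some restriction on $r$ is needed in Theorem \ref{thm:main}, since its conclusion fails for $r<m$ (Remark \ref{rem}). We do not settle the boundary case $r=m$.

\subsection{Estimators outside the class}\label{sub:out}

The following constructions show that the thresholds are specific to Dirichlet hierarchies. They use the standard method of difference inequalities, as in Hwang (1982a) and Chou (1991). Let $e_{i,\nu}$ be the $m\times N$ matrix whose only nonzero entry is a one at $(i,\nu)$.

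\begin{prp}\label{prp:out}
Let $r>m$ and consider the loss $L_N$.
\begin{enumerate}
\item[(i)] Put $V(x)=100+\sum_\nu(z_\nu+r)^2$. If $mN\ge3$, the estimator with entries $\pU_{i,\nu}-X_{i,\nu}/\{2V(X-e_{i,\nu})\}$ dominates $\pU$.
\item[(ii)] Let $0<k\le2(m-1)N-2$ and $k<Nr+1$. The hierarchical prior
\[
\int_0^1\prod_{\nu=1}^N\Big\{u^{1-r}p_{0,\nu}^{-r}\Big(u-\sum_{i=1}^mp_{i,\nu}\Big)_+^{r-m-1}\Big\}\,u^{Nr-k}(1-u)^{k-1}\,du
\]
has Bayes estimator $\{1-k/(Nr+\sum_\nu Z_\nu)\}\pU$, which dominates $\pU$. The prior is proper if $k>mN$.
\end{enumerate}
\end{prp}

\noindent
So for $r>m$, a nonconjugate hierarchy succeeds when $m=2$ and $N\ge2$. A proper one succeeds when $m=3$ and $N\ge3$, and when $m=4$ and $N\ge2$.

\section{Appendix}

We write $|x|$ for the sum of the entries of $x$, $(a)_z=\Gamma(a+z)/\Gamma(a)$, and $P_p$ for the mass function of the observations. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants. For $e=e_{i,\nu}$, put
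\[
p_e=p_{i,\nu},\qquad c_e(x)=\frac{x_{i,\nu}+1}{r+z_\nu},\qquad \nabla_eF(x)=F(x+e)-F(x).
\]
Hudson's identity reads $p_eP_p(x)=c_e(x)P_p(x+e)$. Let $d$ be a bounded estimator such that $d_e(x)=0$ whenever $x_e=0$. Define $D_e$ and $u_e$ by
\[
d_e(x+e)=c_e(x)\{1+D_e(x)\}=c_e(x)-u_e(x),
\]
with $u_e(x-e)=0$ if $x_e=0$. The identity shows that entry $e$ contributes
\begin{equation}\label{risk}
E[c_eD_e^2+2(c_e-p_e)D_e]=E\big[u_e^2/c_e-2\{u_e(X)-u_e(X-e)\}\big]
\end{equation}
to the risk of $d$ minus that of $\pU$.

\begin{proof}[\bf Proof of Proposition \ref{prp:conj}]
Let $s=a_0+m\in(0,2m-4]$. For one population with total $z$, put $y=r+z$. The right-hand integrand in \eqref{risk}, summed over $i$, is
\[
-\frac{s(z+m)(2y+s)}{y(y+s)^2}+\frac{2sz}{(y-1)(y+s-1)} .
\]
It is negative at $z=0$. It is nonpositive for $z\ge1$ because
\[
\frac y{y-1}\cdot\frac{y+s}{y+s-1}\cdot\frac{y+s}{y+s/2}\le\frac{z+1}z\cdot\frac{z+2}{z+1}\cdot\frac{z+2+s/2}{z+2}\le\frac{z+m}z .
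\]
For necessity, note that dominance of $\hat p^{(a_0)}$ depends on neither $n$ nor $N$, and that $a_0=-m$ gives $\pU$. Apply Theorems \ref{thm:tail} and \ref{thm:main}, proved independently below, to a point mass with $N=2$.
\end{proof}

\begin{remark}\label{rem}
Let $r<m$ and $0<A=r+a_0\le m-r$. By \eqref{risk}, each population contributes
\[
E\Big[\frac{Z+r}{Z+m}\Big\{\Big(p_0-\frac A{Z+m+A}\Big)^2-\Big(p_0+\frac{m-r}{Z+r}\Big)^2\Big\}\Big]<0
\]
to the risk difference. Hence $\hat p^{(a_0)}$ dominates $\pU$ for every $m$.
\end{remark}

\medskip\noindent{\bf Preliminaries for the theorems.}
Until the end of the proof of Theorem \ref{thm:main}, assume that $r>1$ and that the risk of $\pM$ nowhere exceeds that of $\pU$. Summing over permutations of the populations, we may take $n=N$. We have $\pM_e(x)=0$ whenever $x_e=0$. Otherwise the risk of $\pM$ would diverge as $p_e\to0$, whereas that of $\pU$ is at most $mN$.

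Let $\mu_0$ be the probability measure obtained by weighting $\mu$ with the integrand of \eqref{proper} and normalizing. Put
\[
A=r+a_0,\quad s=a_0+m,\quad b=1+\frac{a_\cdot}A,\quad t(z)=\frac{(r)_z}{z!},\quad h_\om(z)=\frac{(a_\cdot)_z}{(A+a_\cdot)_z}.
\]
For $x\in\Nz^m$ with $|x|=z$, let ${\rm DM}(x\mid a)$ be the Dirichlet-multinomial probability of $x$ in $z$ trials, and set
\[
g_\om(x)=t(z)h_\om(z){\rm DM}(x\mid a),\qquad f(x_1,\dots,x_N)=\int\prod_{\nu=1}^Ng_\om(x_\nu)\,d\mu_0 .
\]
The function $f$ is symmetric and proportional to the marginal mass function. The posterior of $\om$ is $\Pi_x=f(x)^{-1}\prod_\nu g_\om(x_\nu)\,\mu_0$, and the estimator $\pM$ has $D_e=\nabla_ef/f$. Since $0\le\pM_e\le1$ and $c_e\le1$, we have $|c_eD_e|\le1$. If $r>m$, then $g_{\om^\circ}\equiv1$, and the same bound applied to each $\om$ gives
\begin{equation}\label{Dbound}
|c_e(x)D_e(x)|\le\Pi_x(\om\ne\om^\circ).
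\end{equation}
From $h_\om(z)=\prod_{j=0}^{z-1}\{1-1/(b+j/A)\}$ we obtain
\begin{equation}\label{h}
(1-1/b)^z\le h_\om(z)\le\{1+z/(A'b)\}^{-A'},\qquad0<A'\le A .
\end{equation}
Stirling's formula gives $t(z)\asymp(1+z)^{r-1}$ and, uniformly for $\om$ in compact subsets of $\Omega$,
\begin{equation}\label{compact}
g_\om(x)\asymp(1+z)^{-s}\prod_{i=1}^m\Big(\frac{1+x_i}{1+z}\Big)^{a_i-1}.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:tail}]
We average the risk over $p_\nu=(1-1/R)\vt_\nu$ and let $R\to\infty$. Here $\vt_1,\dots,\vt_N$ are independent and uniform on the simplex of probability vectors of length $m$. The totals $Z_\nu$ are independent of one another and of $\vt$.

\emph{Step 1: the first population.}
By symmetry, its contribution to the averaged risk difference is nonpositive. Write $c_i,D_i$ for its coefficients, and put
\[
\bar c=\sum_ic_i=\frac{Z_1+m}{Z_1+r},\qquad q^\circ=1-\bar c,\qquad q=1-\sum_ic_i(1+D_i)=\int\frac A{A+a_\cdot+Z_1}\,d\Pi_X .
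\]
Under the averaging distribution, $E[p_{i,1}\mid X]=(1-1/R)c_i/\bar c$. Hence \eqref{risk} gives
\begin{equation}\label{radial}
E\Big[H+\frac{(q-1/R)^2-(q^\circ-1/R)^2}{\bar c}\Big]\le0,
\qquad H=\frac1{\bar c}\sum_{i<j}c_ic_j(D_i-D_j)^2 .
\end{equation}

\emph{Step 2: the posterior.}
Let $\mathcal A$ be the event that $|\vt_{1,1}-\vt_{1,2}|\ge R^{-0.01}$ and, for all $i,\nu$,
\[
R^{0.9}\le Z_\nu\le R^2,\qquad\vt_{i,\nu}\ge R^{-0.01},\qquad|X_{i,\nu}/Z_\nu-\vt_{i,\nu}|\le R^{-0.4}.
\]
The bound $P(Z_\nu=z)\le t(z)R^{-r}$ and the inequalities of Markov and Hoeffding give $P(\mathcal A^c)=O(R^{-0.01})$.

On $\mathcal A$, \eqref{compact} gives $f(X)/\prod_\nu t(Z_\nu)\ge R^{-C}$ for some $C$. Also, for each $a$, one of $X_{1,1}/Z_1$ and $X_{1,2}/Z_2$ differs from $a_1/a_\cdot$ by at least $R^{-0.01}/3$. A beta variable with parameter sum $a_\cdot$ deviates from its mean by at least $\delta$ with probability at most $2e^{-a_\cdot\delta^2/2}$, by Azuma's inequality for the P\'olya urn. Together with Hoeffding's inequality, this yields, for some $C'>0$,
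\[
{\rm DM}(X_1\mid a){\rm DM}(X_2\mid a)\le4\exp(-C'R^{0.03})\qquad\text{if }a_\cdot>R^{0.05}.
\]
If $a_\cdot\le R^{0.05}$ and $A>A_1$, then $h_\om(Z_1)\le\{1+Z_1/(A_1+a_\cdot)\}^{-A_1}\lesssim R^{-0.85A_1}$. For a sufficiently large constant $A_1>r+a_*$, the posterior mass outside
\[
\Omega_R=\{a_\cdot\le R^{0.05},\ A\le A_1\}
\]
is therefore $O(R^{-10})$ on $\mathcal A$. Inside $\Omega_R$ we use $\Gamma(x+a)/\Gamma(x)=x^a\{1+O((1+a)^2/x)\}$, valid for $(1+a)^2\le x$. On $\mathcal A$, the posterior there is proportional to
\begin{equation}\label{post}
\{1+O(R^{-0.3})\}e^{-AT}k_\vt(\om)\,\mu_0(d\om),\qquad
k_\vt(\om)=\prod_{\nu=1}^N\Big\{\Gamma(A+a_\cdot)\prod_{i=1}^m\frac{\vt_{i,\nu}^{a_i}}{\Gamma(a_i)}\Big\},
\end{equation}
where $T=\sum_\nu\log(1+Z_\nu)$. For $A\le A_1$, Stirling's formula and the weighted AM--GM inequality give
\begin{equation}\label{kbound}
k_\vt(\om)\lesssim(1+a_\cdot)^C\Big(\sum_i\prod_\nu\vt_{i,\nu}^{1/N}\Big)^{Na_\cdot}.
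\end{equation}
The sum is less than one on the set $\mathcal U$ where the $\vt_\nu$ are interior and not all equal.

For all values of $Z$ and $\vt$, define
\[
\zeta=\frac{\int_{\Omega_R}(a_0-a_*)e^{-AT}k_\vt\,d\mu_0}{\int_{\Omega_R}e^{-AT}k_\vt\,d\mu_0}\in[0,A_1].
\]
Its derivative in $T$ is minus a variance, so $\zeta$ is nonincreasing in $Z_1$. On $\mathcal A$ we have $Z_1q=r+a_*+\zeta+O(R^{-0.3})$. For fixed $\vt\in\mathcal U$, the measure $k_\vt\mu_0$ is finite on $\{A\le A_1\}$, and $T/\log R\to N$ in probability. Thus $\zeta\to0$ in probability. Moreover,
\begin{equation}\label{slow}
\text{if $\mu_0(a_*<a_0<a_*+\delta)>0$ for all $\delta>0$, then $R^\delta\zeta\to\infty$ in probability for all $\delta>0$.}
\end{equation}

\emph{Step 3: the bounds on $a_*$.}
Put $V=R/(Z_1+r-1)$ and $V'=R/(Z_1+r-2)$. Then
\[
E[V]=\frac1{r-1},\qquad E[VV']=\frac1{(r-1)(r-2)},
\]
and $V,V'$ have bounded moments of every order in $(0,r)$. By H\"older's inequality, $E[(1+V)^2;\mathcal A^c]=O(R^{-\ep})$ for some $\ep\in(0,0.3)$. Multiply \eqref{radial} by $R^2$. Use the approximation of $q$ on $\mathcal A$ and the bound $(q-1/R)^2\ge0$ off $\mathcal A$. This gives
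\begin{multline*}
\frac{(a_*+2)^2-(m-2)^2}{(r-1)(r-2)}+E[\{\zeta^2+2(a_*+2)\zeta\}VV']\\
+2E[\zeta V\{(r-2)V'-1\}]+R^2E[H]\le O(R^{-\ep}).
\end{multline*}
The function $V\{(r-2)V'-1\}$ of $Z_1$ has mean zero and changes sign once, from positive to negative. Since $\zeta$ is nonincreasing in $Z_1$, the third term is nonnegative. Letting $R\to\infty$, we obtain $|a_*+2|\le m-2$.

\emph{Step 4: the endpoint.}
If $a_*=m-4$, then $a_*+2\ge0$, so
\[
E[\zeta^2VV']+R^2E[H]=O(R^{-\ep}).
\]
By \eqref{slow}, $\mu_0(a_*<a_0<a_*+\delta)=0$ for some $\delta>0$. Hence $\mu_0(a_0=a_*)>0$. Define
\[
F(\vt)=\frac{\int_{a_0=a_*}k_\vt\,d\mu_0}{\prod_{i,\nu}\vt_{i,\nu}}=\int\prod_{\nu=1}^N\vt_\nu^{a-\mathbf 1}\,\tilde\mu(da),
\]
where $\tilde\mu$ is equivalent to the restriction of $\mu_0$ to $\{a_0=a_*\}$. By \eqref{kbound}, $F$ is smooth on $\mathcal U$. Now
\[
D_i-D_j=\int\Big(\frac{a_i-1}{X_{i,1}+1}-\frac{a_j-1}{X_{j,1}+1}\Big)\frac{Z_1+r}{Z_1+A+a_\cdot}\,d\Pi_X .
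\]
By \eqref{post} and \eqref{kbound}, $Z_1(D_i-D_j)$ converges in probability to $(\partial/\partial\vt_{i,1}-\partial/\partial\vt_{j,1})\log F$. Since $R^2E[H]\to0$, these derivatives vanish. By symmetry $F$ is locally constant on $\mathcal U$. This set is connected unless $m=N=2$, when symmetry interchanges its two components. Thus $F$ equals a constant $F_0$ on $\mathcal U$, and $F\le F_0$ at all interior points by Fatou's lemma. For interior probability vectors $\theta\ne\theta'$,
\[
\int(\theta^{a-\mathbf 1}-{\theta'}^{\,a-\mathbf 1})^2\prod_{\nu\ge3}\vt_\nu^{a-\mathbf 1}\,\tilde\mu(da)\le F_0-2F_0+F_0=0 .
\]
Using a countable dense set of pairs, we conclude that $a=\mathbf 1$ for $\tilde\mu$-almost every $a$.
\end{proof}

\medskip\noindent{\bf Test weights.}
For Theorem \ref{thm:main}, assume $m\in\{1,2\}$ and $r>m$. A \emph{test weight} for a group of populations is a mixture $w=\int P_p\,\lambda(dp)$ of their mass functions, where $\lambda$ is finite and nonzero and each $p_{0,\nu}$ is bounded away from zero on its support. Test weights decay exponentially, and products over disjoint groups are again test weights. Integrating \eqref{risk} gives
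\begin{equation}\label{test}
\sum_{x,e}c_e\{wD_e^2-2D_e\nabla_ew\}\le0
\end{equation}
for every test weight for all $N$ populations. We bound the summands by
\begin{align}
wD_e^2-2D_e\nabla_ew&\ge\tfrac12wD_e^2-2(\nabla_ew)^2/w,\label{E1}\\
wD_e^2-2D_e\nabla_ew&\ge wD_e^2-2(\nabla_e\log f)\nabla_ew\qquad\text{if }\nabla_ew\le0.\label{E2}
\end{align}
The second bound follows from $D_e\ge\log(1+D_e)$. For $0<u<1$, the function $u^{|x|}$ is a test weight. Indeed, for one population the Dirichlet integral gives
\begin{equation}\label{geom}
u^{|x|}=\frac{\Gamma(r)}{\Gamma(r-m)}\int P_p(x)\,u^{1-r}p_0^{-r}\Big(u-\sum_{i=1}^mp_i\Big)_+^{r-m-1}dp .
\end{equation}
For an integer $K\ge2$, put $\rho=1-1/K$ and
\[
\phi_1(j)=\frac{j+r}{j+1},\qquad\phi_2(j)=\frac{j+r}{(j+1)(j+2)},\qquad
\ell_{l,K}(x)=\kappa_{l,K}\sum_{j\ge|x|}\rho^j\phi_l(j)\quad(l=1,2),
\]
where $\kappa_{l,K}$ is chosen so that $\ell_{l,K}(0)=1$. Then $\kappa_{1,K}\asymp1/K$, $\kappa_{2,K}\asymp1/\log K$, and $\ell_{1,K}(x)\asymp\rho^{|x|}$. Both functions tend to one pointwise as $K\to\infty$.

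\begin{lem}\label{lem:weights}
\begin{enumerate}
\item[(i)] Each $\ell_{l,K}$ is a test weight. Its mixing density has a positive lower limit at every $p$ as $K\to\infty$.
\item[(ii)] Let $\xi\in\Nz^m$ satisfy $P(|\xi|=z)=\rho^{z-1}/K$ for $z\ge1$ and be uniform given $|\xi|$. For one population and any $F$ of polynomial growth,
\[
-\sum_{x,e}c_e\nabla_eF\,\nabla_e\ell_{m,K}=\kappa_{m,K}\{E[F(\xi)]-F(0)\}.
\]
\item[(iii)] $\mathcal E_K=\sum_{v\in\Nz^2}\sum_e\{\nabla_e\ell_{2,K}(v)\}^2/\ell_{2,K}(v)$ tends to zero.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\phi_1(j)=1+(r-1)\int_0^1u^jdu$ and $\phi_2(j)=\int_0^1u^j\{u+(r-1)(1-u)\}du$. So $\ell_{l,K}$ is a probability mixture of the functions $u^{|x|}$, $0<u\le\rho$. The mean of $u$ tends to one, and (i) follows from \eqref{geom}.

For (ii), let $\bar F(z)$ be the average of $F$ over $|x|=z$. Since $\sum_{|x|=z}\sum_ec_e(x)=1/\phi_m(z)$ and $\sum_ec_e(x)$ and $\sum_ec_e(x-e)$ depend only on $|x|$, the left side equals $\kappa_{m,K}\sum_z\rho^z\{\bar F(z+1)-\bar F(z)\}$. Now sum by parts.

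For (iii), regard $\ell=\ell_{2,K}$ as a function of $z$ and write $\kappa=\kappa_{2,K}$. Since $\ell(z)\gtrsim\kappa\rho^zK/(z+K)$,
\[
\mathcal E_K\lesssim\kappa\sum_z\rho^z\log\frac{\ell(z)}{\ell(z+1)}=-\kappa E[\log\ell(|\xi|)]\le\kappa\{\log(1/\kappa)+C\}\to0.\qedhere
\]
\end{proof}

If $\mu_0$ is not concentrated at $\om^\circ$, let $\sigma$ be the essential infimum of $s$ on $\Omega\setminus\{\om^\circ\}$, and put $\alpha=\mu_0(\{\om^\circ\})$. For $m=2$ and $N\ge2$, Theorem \ref{thm:tail} gives $\alpha>0$ and $\sigma>0$. The next lemma is its counterpart for $m=1$.

\begin{lem}\label{lem:one}
Let $m=1$ and $N\ge3$, and suppose that $\mu_0$ is not concentrated at $\om^\circ$. Then $\alpha>0$, $\sigma>0$, and $f$ is bounded.
\end{lem}

\begin{proof}
\emph{Step 1: the support of $\mu_0$.}
Write $x=(v,y)$ with $v\in\Nz^2$. Let $Y$ have $N-2$ independent coordinates with mass function $R^{-1}(1-1/R)^y$. Apply \eqref{test} and \eqref{E1} to $\ell_{2,K}(v)P(Y=y)$. Summing over the two directions $e$ of $v$, we get
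\[
\sum_{v,e}c_e\ell_{2,K}(v)E[D_e(v,Y)^2]\le4\mathcal E_K+4NR^{-2}\sum_v\ell_{2,K}(v).
\]
Let $R\to\infty$ and then $K\to\infty$. It follows that $f(v,Y)/f(0,Y)\to1$ in probability for each $v$. Therefore
\[
\int\{g_\om(z)-1\}^2d\Pi_{(0,0,Y)}=\frac{f(z,z,Y)-2f(z,0,Y)+f(0,0,Y)}{f(0,0,Y)}\to0
\]
in probability. The parameters of a beta law are continuous functions of its first two moments. So $\Pi_{(0,0,Y)}(U)\to1$ in probability for every compact neighborhood $U$ of $\om^\circ$. In particular, $\om^\circ$ lies in the support of $\mu_0$.

Let $U'$ be a compact set of positive measure disjoint from $U$. By \eqref{compact}, there is no $s_0$ such that $s\le s_0$ on $U'$ and $s\ge s_0$ almost everywhere on $U$, since $\Pi_{(0,0,Y)}(U')/\Pi_{(0,0,Y)}(U)$ would then be bounded below. Taking $s_0<0$ shows that $s\ge0$ almost everywhere. Taking $s_0=0$ then shows that $s>0$ almost everywhere off $\om^\circ$.

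\emph{Step 2: the tail of $b$.}
Apply \eqref{test} and \eqref{E2} to $\prod_\nu\ell_{1,K}(x_\nu)$. Symmetry and Lemma \ref{lem:weights}(ii) give
\[
E[\log f(\xi,Y')]\le E[\log f(0,Y')],
\]
where $Y'$ has $N-1$ independent coordinates with mass function proportional to $\ell_{1,K}$. By \eqref{h}, $f(x)\ge\mu_0(b\ge K)\prod_\nu t(x_\nu)\rho^{x_\nu}$ and, for $s\ge0$,
\begin{equation}\label{gmax}
g_\om(z)\lesssim\min(b,1+z)^{r-1}.
\end{equation}
Using Jensen's inequality on the right side, we obtain
\[
K^{N(r-1)}\mu_0(b\ge K)\lesssim I(K),\qquad I(K)=\int\min(b,K)^{(N-1)(r-1)}d\mu_0 .
\]
Hence $I(2K)\le I(K)+(2K)^{(N-1)(r-1)}\mu_0(b\ge K)\le(1+CK^{1-r})I(K)$. So $I$ is bounded, and
\begin{equation}\label{btail}
\mu_0(b\ge K)\lesssim K^{-N(r-1)}.
\end{equation}

\emph{Step 3: the exact form of $\mu_0$ for small $s$.}
Fix $0<\ep<\min(r-1,1)/(N+1)$, and put $\gamma=\Gamma(A+a)/\{\Gamma(a)\Gamma(r)\}$. Uniformly for $s\ge0$ and $y\ge1$, the numbers $g_\om(y)$ and $\gamma y^{-s}1_{\{s<\ep\}}$ are $O(b^{r-1+\ep})$ and differ by $O(b^{r-1+\ep}y^{-\ep})$. For $s\ge\ep$ this follows from \eqref{h}. For $s<\ep$ we have $\gamma\lesssim b^{r-1+s}$, and we use \eqref{gmax} if $y<b$ and $g_\om(y)=\gamma y^{-s}\{1+O(b/y)\}$ if $y\ge b$.

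By \eqref{btail}, $b^{(N-1)(r-1+\ep)}$ is integrable. Thus, for $l\in\{1,2\}$, $v\in\Nz^l$, and $y\in\mathbb N^{N-l}$,
\begin{equation}\label{lap}
f(v,y)=\int_{s<\ep}\prod_{i=1}^lg_\om(v_i)\,\gamma^{N-l}e^{-sT}d\mu_0+O\Big((\min_\nu y_\nu)^{-\ep}\prod_{i=1}^lt(v_i)\Big),
\end{equation}
where $T=\sum_\nu\log y_\nu$.

The test weight $(1-1/R)^{|x|}$ and \eqref{E1} give $\sum_{x,e}(1-1/R)^{|x|}c_eD_e^2\le4NR^{N-2}$. Fix $z$. The box $[R,R+R^{1-\ep}]^{N-1}$ then contains a point $y$ with
\[
D_1(z,y)^2\lesssim R^{-1+\ep(N-1)}\le R^{-2\ep}.
\]
Let $\lambda_z$ be the image under $s$ of the finite signed measure $1_{\{s<\ep\}}\{g_\om(z+1)-g_\om(z)\}\gamma^{N-1}\mu_0$. Its Laplace transform $\Phi_z$ is Lipschitz on $[0,\infty)$, and $T=(N-1)\log R+O(R^{-\ep})$ on the box. So \eqref{lap} with $l=1$ gives $\Phi_z((N-1)\log R)=O(R^{-\ep})$ for real $R\to\infty$.

Put $\ep'=\ep/N$. The Stieltjes transform
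\[
\int\frac{\lambda_z(ds)}{s-u}=\int_0^\infty e^{uT}\Phi_z(T)\,dT\qquad({\rm Re}\,u<0)
\]
extends analytically to ${\rm Re}\,u<\ep'$. By Stieltjes inversion, $\lambda_z$ vanishes on $[0,\ep')$. Let $\mu^{(s)}$ be the conditional law of $a$ given $s$ under $\mu_0$. We have shown that, for almost every $s<\ep'$, the finite integral $\int g_\om(z)\gamma^{N-1}d\mu^{(s)}$ does not depend on $z$.

For $U\sim{\rm Beta}(r-1,z+1)$,
\[
g_\om(z)=\gamma\,\frac{\Gamma(r-1)}{\Gamma(r-1+s)}E[U^s(1-U)^{a-1}].
\]
Uniqueness in the Hausdorff moment problem now gives $\int q^{a-1}\gamma^Nd\mu^{(s)}\propto(1-q)^{-s}$ for almost every $q\in(0,1)$. Take independent $U_i\sim{\rm Beta}(r-1,v_i+1)$, $i=1,2$, and substitute $q=(1-U_1)(1-U_2)$. Then \eqref{lap} with $l=2$ becomes
\begin{equation}\label{rigid}
f(v,y)=\int E_v[W^s]e^{-sT}\varrho(ds)+O\big(t(v_1)t(v_2)(\min_\nu y_\nu)^{-\ep'}\big),\qquad
W=\frac{U_1U_2}{U_1+U_2-U_1U_2}.
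\end{equation}
Here $\varrho$ is equivalent to the law of $s$ restricted to $[0,\ep')$. It is finite because $\int E_0[W^s]d\varrho=\int_{s<\ep'}\gamma^{N-2}d\mu_0$ and $E_0[W^s]$ is bounded below.

\emph{Step 4: $\sigma>0$.}
Suppose that $\sigma=0$. By Step 1, $\varrho$ charges $(0,\delta)$ for every $\delta>0$. Put $F_j=\int s^je^{-sT}\varrho(ds)$ and $\bar s=F_1/F_0$. Uniformly for $y\in[R^{1/2},R^2]^{N-2}$,
\[
F_1\ge R^{-o(1)},\qquad R^{-o(1)}\le\bar s=o(1),\qquad F_2=o(F_1).
\]
Put $\psi(v)=E_v[\log W]$. Since $U_1U_2\le W\le1$, Taylor expansion in \eqref{rigid} gives
\[
f(v,y)/F_0=1+\bar s\,\psi(v)+o(\bar s),
\]
where $\psi$ and the constant in the remainder grow at most polynomially in $v$. Hence $D_e(v,y)/\bar s\to\nabla_e\psi(v)$ for the directions of $v$. This ratio is bounded by a polynomial in $v$. Indeed, the expansion gives such a bound if $f(v,y)\ge F_0/2$. Otherwise it bounds $1/\bar s$ by a polynomial in $v$, and we use $|c_eD_e|\le1$.

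Fix $p_{0,1}=p_{0,2}=\theta$. By \eqref{risk} and dominated convergence, the first two populations contribute $\{4J(\theta)+o(1)\}\bar s$ to the risk difference given $y$, where
\[
J(\theta)=E\Big[\Big(\frac{r-1}{Z_1+r}-\theta\Big)k(Z_1,Z_2)\Big],\qquad k=-\nabla_1\psi .
\]
Integration by parts in $U_1$ gives
\[
k(v)=\frac1{v_1+1}E_v\Big[\frac{(1-U_1)U_2}{U_1+(1-U_1)U_2}\Big]\in\Big(0,\frac1{v_1+1}\Big).
\]
If $\theta\to0$ and $\theta v\to(u_1,u_2)\in(0,\infty)^2$, then $k(v)/\theta\to k_*(u_1,u_2)=E[G_2/(G_1u_2+G_2u_1)]$, where $G_1,G_2$ are independent gamma variables of shape $r-1$. Also $(\theta Z_1,\theta Z_2)$ converges in law to independent gamma variables $(S_1,S_2)$ of shape $r$. The integrand of $J(\theta)/\theta^2$ is at least $-r/(r-1)$, so Fatou's lemma yields
\[
\liminf_{\theta\to0}\frac{J(\theta)}{\theta^2}\ge E\Big[\Big(\frac{r-1}{S_1}-1\Big)k_*(S_1,S_2)\Big]>0 .
\]
The last inequality holds because the first factor has mean zero and both factors are strictly decreasing in $S_1$.

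Fix $\theta$ with $J(\theta)>0$, and use the test weight $P_p(v)P(Y=y)$ with $Y$ as in Step 1. The first two populations contribute at least $R^{-o(1)}$ on $\{Y\in[R^{1/2},R^2]^{N-2}\}$ and $O(R^{-1/2})$ on its complement. The others contribute at least $-2NR^{-2}$, by \eqref{E1}. For large $R$ this contradicts \eqref{test}.

Thus $\sigma>0$, and $\alpha>0$ because $\om^\circ$ is in the support. Finally, \eqref{h} and \eqref{gmax} give
\[
f(x)-\alpha\lesssim\int b^{N(r-1)}\min\Big\{\Big(\frac{1+x_1}b\Big)^{r-1},\Big(\frac b{1+x_1}\Big)^\sigma\Big\}d\mu_0 .
\]
Summing over dyadic ranges of $b$ and using \eqref{btail} shows that $f$ is bounded.
\end{proof}

It remains to exclude hyperpriors with $0<\alpha<1$ and $\sigma>0$. For these, gains and losses may both be polynomially small, so we measure them relative to the posterior probability that $\om\ne\om^\circ$.

Let $\mathcal G$ be the closure of $\{g_\om:s\ge\sigma\}$ under pointwise convergence. It is compact and metrizable. Each $g\in\mathcal G$ has the form
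\begin{equation}\label{mom}
g(x)=\frac{(r)_{|x|}}{\prod_ix_i!}\int\prod_{i=1}^mp_i^{x_i}\,\beta_g(dp),
\end{equation}
where $\beta_g$ is a weak limit of laws ${\rm Dir}(A,a)$ on the closed simplex. The function $b=1/\int p_0\,d\beta_g$ is continuous from $\mathcal G$ to $[1,\infty]$. For $m=1$, passing to the limit in \eqref{h} shows that
\begin{equation}\label{dich}
g(z)\to0\ \text{ if }b<\infty,\qquad g(z)=t(z)\to\infty\ \text{ if }b=\infty .
\end{equation}
Write $x=(v,y)$, where $v\in\Nz^2$ consists of the first two populations if $m=1$ and of the first population if $m=2$. Put $G(v)=g(v_1)g(v_2)$ in the former case and $G(v)=g(v)$ in the latter. Let $\Pi'_y$ be the restriction of $\Pi_{(0,y)}$ to $\{\om\ne\om^\circ\}$, regarded as a measure on $\mathcal G$. Its mass is $\eta(y)=1-\alpha/f(0,y)$, and
\begin{equation}\label{ratio}
f(v,y)/f(0,y)=1-\eta(y)+\int G(v)\,d\Pi'_y .
\end{equation}

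\begin{lem}\label{lem:avg}
Let $mN\ge3$, $0<\alpha<1$, and $\sigma>0$, and suppose that $f$ is bounded if $m=1$. Let $w_k$ be test weights for $y$ with $\sup_{y,e}|\nabla_ew_k|/w_k\to0$. Put
\[
M_k=\sum_yw_k(y)\eta(y),\qquad\Lambda_k=M_k^{-1}\sum_yw_k(y)\Pi'_y .
\]
Along a subsequence, $\Lambda_k$ converges weakly to a probability measure $\Lambda$ on $\mathcal G$ and, for all $v$ and both directions $e$ of $v$,
\[
\int G(v)\,d\Lambda=1,\qquad M_k^{-1}\sum_yw_k(y)D_e(v,y)^2\to0 .
\]
\end{lem}

\begin{proof}
Since $G(v)\le t(|v|)^2$, \eqref{Dbound} and \eqref{ratio} give, for every direction $e$,
\begin{equation}\label{dom}
|c_eD_e(v,y)|\le t(|v|)^2\eta(y).
\end{equation}
Choose a subsequence along which $\Lambda_k\to\Lambda$ and, for the directions of $v$,
\[
M_k^{-1}\sum_yw_kD_e(v,y)\to\bar D_e(v),\qquad M_k^{-1}\sum_yw_kD_e(v,y)^2\to Q_e(v).
\]
For a test weight $w$ for $v$, sum over these directions and put
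\[
\Delta_y(w)=\sum_{v,e}c_e\{wD_e(v,y)^2-2D_e(v,y)\nabla_ew\},\qquad
\bar\Delta(w)=\sum_{v,e}c_e\{wQ_e-2\bar D_e\nabla_ew\}.
\]
By dominated convergence, $M_k^{-1}\sum_yw_k\Delta_y(w)\to\bar\Delta(w)$. Apply \eqref{test} to $w(v)w_k(y)$. By \eqref{dom}, the directions of $y$ contribute at least $-o(M_k)$. Hence $\bar\Delta(w)\le0$.

Put $w^K(v)=\ell_{2,K}(v)$ if $m=2$ and $w^K(v)=\ell_{1,K}(v_1)\ell_{1,K}(v_2)$ if $m=1$. We claim that
\begin{equation}\label{key}
\liminf_{K\to\infty}\bar\Delta(w^K)\ge\frac12\sum_{v,e}c_eQ_e .
\end{equation}
Let $m=2$. If $\eta(y)\ge1/2$, use \eqref{E1}. If $\eta(y)<1/2$, use \eqref{E2}, Lemma \ref{lem:weights}(ii), and the bound $\log\{f(v,y)/f(0,y)\}\ge-2\eta(y)$ from \eqref{ratio}. In both cases,
\[
\Delta_y(w^K)\ge\frac12\sum_{v,e}c_ew^KD_e^2-4(\mathcal E_K+\kappa_{2,K})\eta(y),
\]
and \eqref{key} follows.

Let $m=1$. As $f$ is bounded, $u(v,y)=\log\{f(v,y)/\alpha\}\asymp\int G(v)d\Pi'_y$. Put $\bar g_K=K^{-1}\sum_z\rho^zg(z)$, which is continuous on $\mathcal G$ and satisfies $E[g(\xi)]\ge\bar g_K-1$. By \eqref{E2}, symmetry, and Lemma \ref{lem:weights}(ii),
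\begin{align*}
\Delta_y(w^K)-\sum_{v,e}c_ew^KD_e^2
&\ge4\kappa_{1,K}\sum_z\ell_{1,K}(z)\{E[u(\xi,z,y)]-u(0,z,y)\}\\
&\ge\int(C^{-1}\bar g_K^2-C\bar g_K)\,d\Pi'_y ,
\end{align*}
with $C$ independent of $K$ and $y$. The last integrand is bounded below, and by \eqref{dich} it tends to $0$ or $+\infty$. Average over $y$, let $k\to\infty$, and apply Fatou's lemma to obtain \eqref{key}.

It follows that $Q_e\equiv0$ and $\bar\Delta(w^K)\to0$. The continuous function $p\mapsto\bar\Delta(P_p)$ is nonpositive, so Lemma \ref{lem:weights}(i) and Fatou's lemma show that it vanishes identically.

Put $\Psi(v)=\int G(v)d\Lambda$. By \eqref{ratio}, $\int\nabla_eG(v)d\Pi'_y=D_e(v,y)f(v,y)/f(0,y)$. The last ratio is a product of bounded factors $1+D$ along a fixed path from $0$ to $v$. Since $Q\equiv0$, the terms of degree two or more vanish in the limit, and $\bar D_e=\nabla_e\Psi$. Summing $\bar\Delta(P_p)=0$ by parts and comparing power series coefficients in $p$, we get
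\[
\sum_e\{c_e(v)\nabla_e\Psi(v)-c_e(v-e)\nabla_e\Psi(v-e)\}=0,
\]
where terms outside $\Nz^2$ are omitted. So $\Psi$ is a nonnegative harmonic function on the network $\Nz^2$ with conductances $c_e\in(0,1]$. This network is recurrent by P\'olya's theorem and Rayleigh's monotonicity principle (Lyons and Peres (2016), Chapter 2). Nonnegative harmonic functions on a connected recurrent network are constant. Hence $\Psi\equiv\Psi(0)=1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
If $mN\le2$, apply \eqref{test} and \eqref{E1} to $\ell_{2,K}$. Lemma \ref{lem:weights}(iii) gives $D\equiv0$, that is, $\pM=\pU$.

Let $mN\ge3$ and suppose that $D\not\equiv0$. Then $\mu_0$ is not concentrated at $\om^\circ$, and Lemma \ref{lem:avg} applies by Lemma \ref{lem:one} or Theorem \ref{thm:tail}. Apply it first to $w_R(y)=(1-1/R)^{|y|}$. If $m=1$, we obtain $\int\{g(z)-1\}^2d\Lambda=1-2+1=0$ for every $z$, contradicting \eqref{dich}.

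Now let $m=2$. For any $\Lambda$ given by Lemma \ref{lem:avg}, \eqref{mom} shows that $\int\beta_g\,d\Lambda={\rm Dir}(r-2,1,1)$. So $\Lambda$-almost every $\beta_g$ puts no mass on the boundary of the simplex. A limit of Dirichlet laws with this property is a Dirichlet law or an interior point mass. In particular $\Lambda(b<B)>1/2$ for some $B$. Since $f\ge\alpha$, eventually
\begin{equation}\label{Mbound}
M_R\le\frac2\alpha\int_{b<B,\ \om\ne\om^\circ}\sum_yw_R(y)\prod_{\nu\ge2}g_\om(y_\nu)\,d\mu_0 .
\end{equation}
By \eqref{h}, for any $\sigma'>0$,
\begin{equation}\label{shell}
\sum_{|x|=z}g_\om(x)\lesssim(1+z)^{1-\sigma'}\qquad\text{uniformly on }\{b<B,\ s\ge\sigma'\}.
\end{equation}
If $\sigma>2$, then $M_R$ is bounded for the present weights. The last assertion of Lemma \ref{lem:avg} and symmetry then give $D\equiv0$. Hence $\sigma\le2<r$.

We next use weights that depend on the proportions in the second population. For a polynomial $\chi$ that is positive on $[0,1]$, and $x\in\Nz^2$ with $|x|=z$, put
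\[
\lambda_R^\chi(x)=\Big(1-\frac1R\Big)^z\Big\{1+\frac{t(z)}{\log R}\int_0^1\binom z{x_1}\theta^{x_1}(1-\theta)^{x_2}\chi(\theta)\,d\theta\Big\}.
\]
This is a sum of two test weights. The integral is $(z+1)^{-1}$ times the mean of $\chi$ under ${\rm Beta}(x_1+1,x_2+1)$, and that mean has increments $O(1/(1+z))$. Therefore
\[
\frac{|\nabla_e\lambda_R^\chi|}{\lambda_R^\chi}\lesssim\frac1R+\sup_z\frac{\min\{1,(1+z)^{r-2}/\log R\}}{1+z}\to0 .
\]
So Lemma \ref{lem:avg} applies to $w_R(y)=\lambda_R^\chi(y_2)\prod_{\nu\ge3}\lambda_R^1(y_\nu)$. Denote the limit by $\Lambda^\chi$. We choose a subsequence for $\chi\equiv1$ first, and a further subsequence for any other given $\chi$.

Put $S_R^\chi(\om)=\sum_x\lambda_R^\chi(x)g_\om(x)$, and let $\bar\chi(a)$ be the mean of $\chi$ under ${\rm Beta}(a_1,a_2)$. Summing first over $|x|=z$ shows that, uniformly on compact subsets of $\Omega\cap\{\sigma\le s<r\}$,
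\begin{equation}\label{S}
S_R^\chi(\om)\asymp R^{r-s}/\log R,\qquad S_R^\chi(\om)/S_R^1(\om)\to\bar\chi(a).
\end{equation}
Likewise $\sum_x\lambda_R^\chi(x)\asymp R^r/\log R$. By \eqref{shell},
\begin{equation}\label{Sup}
S_R^\chi(\om)\lesssim R^{r-\sigma'}\qquad\text{on }\{b<B,\ s\ge\sigma'\},\quad\sigma\le\sigma'<r .
\end{equation}
Thus \eqref{Mbound} gives $M_R/\sum_yw_R(y)\to0$. This means that $\eta(y)\to0$, and hence $f(0,y)\to\alpha$, in probability under the law proportional to $w_R$.

The same holds under the law proportional to $w_R(y)\prod_\nu g_\om(y_\nu)$, uniformly on the compact sets above. Indeed, under this second law the ratios $R/(1+|y_\nu|)$ and $(1+|y_\nu|)/(1+y_{i,\nu})$ are bounded in probability. By \eqref{compact} and \eqref{S}, so is its likelihood ratio with respect to the first law. Since $1/f\le1/\alpha$, we obtain, uniformly on those compact sets,
\begin{equation}\label{dens}
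M_R\frac{d\Lambda_R}{d\mu_0}(\om)=\sum_y\frac{w_R(y)\prod_{\nu\ge2}g_\om(y_\nu)}{f(0,y)}\sim\frac1\alpha S_R^\chi(\om)\{S_R^1(\om)\}^{N-2}.
\end{equation}
By the definition of $\sigma$, it follows that $M_R\ge R^{(r-\sigma)(N-1)-o(1)}$. Then \eqref{Sup} gives $\Lambda_R(b<B,\ s\ge\sigma')\to0$ for every $B$ and $\sigma'>\sigma$. This excludes from the support of $\Lambda^\chi$ both the interior point masses and the Dirichlet laws with $s>\sigma$. So $\Lambda^\chi$ is concentrated on $\Omega\cap\{s=\sigma\}$. The map $\om\mapsto g_\om$ is a homeomorphism onto its image, so the weak convergence also holds in $\Omega$.

Now \eqref{S} and \eqref{dens} show that $\Lambda^\chi$ is proportional to $\bar\chi(a)\Lambda^1$. By Lemma \ref{lem:avg},
\[
\int\{g_\om(v)-1\}\bar\chi(a)\,d\Lambda^1=0\qquad\text{for all }v .
\]
By linearity this holds for every polynomial $\chi$. For $|v|=|v'|=2$, choose $\chi$ with $\bar\chi(a)={\rm DM}(v\mid a)-{\rm DM}(v'\mid a)$, and subtract the identities for $v$ and $v'$. We get
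\[
\int t(2)h_\om(2)\{{\rm DM}(v\mid a)-{\rm DM}(v'\mid a)\}^2d\Lambda^1=0 .
\]
Thus ${\rm DM}(\cdot\mid a)$ is uniform on $|v|=2$, which forces $a=\mathbf 1$ for $\Lambda^1$-almost every $\om$. But then
\[
1=\int g_\om(1,0)\,d\Lambda^1=\frac r{r+\sigma}<1,
\]
a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Sufficiency follows from Proposition \ref{prp:conj} with $a_0=m-4$. Theorem \ref{thm:main} excludes $m\le2$. If the first stage is proper, then $a_*\ge0$ and $\mu(a_0=0)=0$, so Theorem \ref{thm:tail} also excludes $m=3$ and $m=4$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prp:out}]
For (i), we have $u_e=(x_e+1)/(2V)$, so $\sum_eu_e^2/c_e=\sum_\nu(z_\nu+m)(z_\nu+r)/(4V^2)\le1/(4V)$. Write $V_\nu=V(x-e_{i,\nu})$. Since $V-V_\nu\le2(z_\nu+r)\le V/5$,
\[
2\sum_e\{u_e(x)-u_e(x-e)\}=\frac1V\Big\{mN-\sum_\nu\frac{z_\nu(V-V_\nu)}{V_\nu}\Big\}\ge\frac{mN-5/2}V\ge\frac1{2V}.
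\]
By \eqref{risk}, the risk difference is negative.

For (ii), \eqref{geom} shows that the marginal mass function is proportional to the beta function $B(|x|+Nr+1-k,k)$. It is summable if $k>mN$. Put $W=|x|+Nr$. The posterior mean of $1/p_e$ is infinite when $x_e=0$, and the ratio of marginals gives $u_e=kc_e/(W+1)$. This is the stated estimator. We have
\[
\frac{z+m}{z+r}-\frac z{z+r-1}\ge\frac{m-1}{z+r},\qquad\sum_\nu\frac1{z_\nu+r}\ge\frac{N^2}W .
\]
Hence the right-hand integrand of \eqref{risk}, summed over $e$, is at most
\[
\frac{Nk^2}{(W+1)^2}-\frac{2Nk\{(m-1)N-1\}}{W(W+1)}<0.\qedhere
\]
\end{proof}

\end{document}
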